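# Sharp gradient consistency bounds for smoothed composite max integrands without regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be the expectation of a composite max integrand with continuously differentiable, locally integrably bounded data. Burke, Chen and Sun showed that limits of gradients of the convolution smoothing of $F$ are Clarke subgradients. They assume a rank condition, uniform bounds, and either a regularity condition or a restriction on how the limit is taken. We bound these limits without those hypotheses. They always lie in $\frac12\partial F+\frac12\mathcal A$, and the weight $\frac12$ is optimal. Here $\mathcal A$ is the expected chain rule set, which under the rank condition is the Aumann integral of the subdifferentials of the integrand. More generally, we find the optimal weight for every convex, uniformly convergent smoothing of the absolute value and every rate of approach. For data with uniformly bounded Lipschitz derivatives and kernels with a finite logarithmic moment, we also show that, at each point, the convolution smoothing gradient is close to a Goldstein subgradient outside a set of smoothing parameters of uniformly bounded logarithmic measure.

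**Keywords** Stochastic optimization · Clarke subdifferential · Aumann integral · Smoothing · Gradient consistency

**Mathematics Subject Classification** 90C15 · 49J52

## 1 Introduction

Let $X$ be a closed convex subset of an open set $U\subseteq\mathbb R^n$, and let $\xi$ range over a probability space $(\Xi,\mathcal M,\rho)$. We study smoothing methods for the problem

$$\min_{x\in X}\ F(x):=\mathbb E[f(\xi,x)],\tag{1}$$

where $f(\xi,\cdot)$ is locally Lipschitz but need not be Clarke regular. The aim of such methods is a point with

$$0\in\partial F(x)+\mathcal N_X(x),\tag{2}$$

where $\partial$ is the Clarke subdifferential and $\mathcal N_X$ is the normal cone. General convergence results, such as those of Xu and Zhang [15], deliver only *weak* stationarity, in which $\partial F$ is replaced by the Aumann integral [1] on the right of

$$\partial F(x)\subseteq\mathbb E[\partial_xf(\xi,x)].\tag{3}$$

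Equality holds in (3) for regular integrands [7, Theorem 2.7.2], but otherwise the gap can be large. If $f(\xi,x)=\xi|x|+\frac34x$ and $\xi=\pm1$ with equal probabilities, then the two sides of (3) at $x=0$ are $\{\frac34\}$ and $[-\frac14,\frac74]$.

Burke, Chen and Sun [2] addressed this gap for the *composite max* (CM) integrands

$$f(\xi,x)=q\big(c(\xi,x)+C(g(\xi,x))\big),\qquad C(y)=(p_1(y_1),\dots,p_m(y_m)),\tag{4}$$

where $q,c,g$ are smooth and the $p_i$ are convex and piecewise linear. Following [3,5,6], they convolve each $p_i$ with a symmetric density of width $\mu$ and take expectations to obtain a smooth function $\widetilde F(\cdot,\mu)$. They assume $\operatorname{rank}\nabla_xg=m$ and bounds that are uniform in $\xi$, and prove two main results.

- If $f(\xi,\cdot)$ is regular at $\bar x$ for a.e. $\xi$, or if $-f(\xi,\cdot)$ is, then all limits of $\nabla\widetilde F(x,\mu)$ as $x\to\bar x$ and $\mu\downarrow0$ belong to $\partial F(\bar x)$ [2, Theorem 7].
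- Without regularity, the same holds if $x=\bar x$ is held fixed, or if $\mu$ is of order $\|x-\bar x\|^\gamma$ with $0<\gamma<1$ [2, Theorem 8 and Corollary 2].

In the first case (3) has no gap. The condition in the second involves the unknown limit $\bar x$, so an algorithm cannot check it.

Other work approaches non-regular functions differently. Convolution in all $n$ variables is gradient consistent [8,11], but requires $n$-dimensional integration. Scalar smoothing has been analyzed for networks in which every kink has its own bias variable [10]. Schechtman [12] proves consistency almost everywhere for definable families, and uses the function $2t_+-(2t)_+$ to show that it can fail at a point. Tian and So [14] characterize exactness of the chain rule for two-layer ReLU losses. Tian and Royset [13] prove laws of large numbers for $\partial F$ that avoid (3). None of these results measures how much of the gap in (3) a scalar smoothing closes.

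Our main contribution is to determine this proportion. Let $\mathcal A(x)$ be the expectation of the set given by the formal chain rule. Under the rank condition it equals $\mathbb E[\partial_xf(\xi,x)]$. Assuming only continuously differentiable data and a local integrable bound, we show that the smoothing of [2] satisfies

$$\partial F(\bar x)\ \subseteq\ \operatorname{co}\operatorname*{Limsup}_{x\to\bar x,\ \mu\downarrow0}\nabla\widetilde F(x,\mu)\ \subseteq\ \tfrac12\partial F(\bar x)+\tfrac12\mathcal A(\bar x).\tag{5}$$

The first inclusion is standard. The second is new, and its weight is optimal. In the example above it confines the limits to $[\frac14,\frac54]$, which excludes the spurious weak stationary point.

The second inclusion is a case of Theorem 1. That theorem treats every convex, uniformly convergent smoothing of $|\cdot|$ and every approach region $\|x-\bar x\|\le r(\mu)$. It gives a formula for the least $\theta$ such that, for all CM integrands, the limits lie in

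$$(1-\theta)\,\partial F(\bar x)+\theta\,\mathcal A(\bar x).\tag{6}$$

The two results of [2] quoted above correspond to the cases $\mathcal A=\partial F$ and $\theta=0$. Three further theorems complement it. For affine inner maps, the bound in (5) is exact for each individual integrand once rescalings of its representation are allowed (Theorem 2). Under uniform bounds, the fixed-point limit of [2] has a quantitative version that is uniform in $x$ and $\rho$ (Theorem 3). For $L$ nested layers of kinks, smoothed at separated scales, the optimal weight is $1-2^{-L}$ (Theorem 4).

Our use of symmetric difference quotients develops the pairing of opposite quotients in the proof of [2, Theorem 8]. Averaging against $ds/s$ is the classical way to obtain approximate dilation invariance. Bounds on the number of bad scales are familiar from quantitative differentiation [4].

Section 2 introduces the integrands and linearizes the difference quotients of $F$. Section 3 defines smoothing rules and their index $\theta$. Section 4 contains the main results. Standard facts are collected in the Appendix.

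## 2 Subdifferential properties of $F(x):=\mathbb E[f(\xi,x)]$

### 2.1 CM integrands

Scalar functions act on vectors componentwise, and $\operatorname{sgn}0=0$. We use a slightly wider class than (4).

**Definition 1** (*CM integrands*) A CM integrand is a function

$$f(\xi,x)=H(\xi,x,|h(\xi,x)|),\tag{7}$$

where $h:\Xi\times U\to\mathbb R^N$ and $H:\Xi\times U\times\mathbb R^N\to\mathbb R$ are measurable in $\xi$ and continuously differentiable in the other variables. We require that for each $\bar x\in U$ there be $\delta_0>0$ and an integrable $\kappa$ such that

$$|H(\xi,x,y)|+\|\nabla_xH(\xi,x,y)\|+\sum_j|\partial_{y_j}H(\xi,x,y)|\,\|\nabla_xh_j(\xi,x)\|\le\kappa(\xi)\tag{8}$$

whenever $\|x-\bar x\|\le\delta_0$ and $\|y-|h(\xi,x)|\|_\infty\le\delta_0$.

Each $p_i$ in (4) is an affine function plus a linear combination of terms $|t-t_{il}|$. So (4) has the form (7), with the functions $g_i-t_{il}$ as the components of $h$. Condition (8) holds if $f(\cdot,x)$ is integrable, $\nabla q$ is bounded, and the Jacobians of $c$ and $g$ are locally integrably bounded, as in [2, Theorems 7 and 8]. It also holds for $q=\|\cdot\|^2$ if $c$, $g$ and their Jacobians have local square integrable bounds.

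Let $b(\xi,x)$ and $w_j(\xi,x)$ be the values of $\nabla_xH$ and $\partial_{y_j}H$ at $(\xi,x,|h(\xi,x)|)$. For $\sigma\in[-1,1]^N$ put

$$G(\xi,x,\sigma):=b(\xi,x)+\sum_j\sigma_jw_j(\xi,x)\nabla_xh_j(\xi,x).$$

Call $\sigma$ *admissible* at $(\xi,x)$ if $\sigma_j=\operatorname{sgn}h_j(\xi,x)$ whenever $h_j(\xi,x)\ne0$.

**Definition 2** (*Expected chain rule set*) Set $u(x):=\mathbb E[G(\xi,x,\operatorname{sgn}h(\xi,x))]$ and

$$\mathcal A(x):=\{\mathbb E[G(\xi,x,\sigma(\xi))]\mid \sigma\text{ measurable and a.e. admissible}\}.$$

### 2.2 Symmetric difference quotients

Given $\bar x\in U$ and $v\in\mathbb R^n$, we abbreviate

$$b=b(\xi,\bar x),\quad w_j=w_j(\xi,\bar x),\quad d_j=\langle\nabla_xh_j(\xi,\bar x),v\rangle,\quad I=\{j\mid h_j(\xi,\bar x)=0\}.$$

All four depend on $\xi$. For measurable $\sigma:\Xi\to[-1,1]^N$ define

$$\ell(\sigma):=\mathbb E\Big[\langle b,v\rangle+\sum_j\sigma_jw_jd_j\Big],\qquad S(v):=\langle u(\bar x),v\rangle+\mathbb E\sum_{j\in I}|w_jd_j|.$$

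The functional $\ell$ is affine and bounded. For $s>0$ put

$$\Delta(x,s):=\frac{F(x+sv)-F(x-sv)}{2s},\qquad \zeta_j(x,s):=\frac1{2s}\int_{-s}^s\operatorname{sgn}(h_j(\xi,x)+td_j)\,dt.$$

If $d_j\ne0$, then

$$\zeta_j(x,s)=\operatorname{sgn}(h_j(\xi,x))\min\Big\{1,\frac{|h_j(\xi,x)|}{s|d_j|}\Big\}.\tag{9}$$

**Lemma 1** (Linearization) *Let $f$ be a CM integrand.*

(a) *$F$ is locally Lipschitz, and its Clarke directional derivative satisfies*

$$F^\circ(\bar x;v)=\limsup_{x\to\bar x,\ s\downarrow0}\Delta(x,s)=\limsup_{x\to\bar x,\ s\downarrow0}\ell(\zeta(x,s)).\tag{10}$$

(b) *$\mathcal A(\bar x)$ is compact and convex, has support function $S$, and contains $\partial F(\bar x)$.*

*Proof* (a) Fix $\xi$. Wherever $t\mapsto|h_j(\xi,x+tv)|$ is differentiable, its derivative is $\operatorname{sgn}(h_j)\langle\nabla_xh_j,v\rangle$. This includes zeros of $h_j$, since these are minima. The chain rule along lines and (8) show that $f(\xi,\cdot)$ is $\kappa(\xi)$-Lipschitz on the ball of radius $\delta_0$ about $\bar x$. Hence $F$ is locally Lipschitz, and the first equality in (10) is the definition of $F^\circ$.

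As $x\to\bar x$ and $s\downarrow0$, continuous differentiability gives $h_j(\xi,x\pm sv)=h_j(\xi,x)\pm sd_j+o(s)$. Since $H(\xi,\cdot,\cdot)$ is also continuously differentiable,

$$\begin{aligned}f(\xi,x+sv)-f(\xi,x-sv)&=2s\langle b,v\rangle+\sum_jw_j\big(|h_j(\xi,x)+sd_j|-|h_j(\xi,x)-sd_j|\big)+o(s)\\&=2s\Big(\langle b,v\rangle+\sum_j\zeta_j(x,s)w_jd_j\Big)+o(s).\end{aligned}$$

After division by $2s$, the remainder is bounded by $2\kappa(\xi)\|v\|$. Dominated convergence gives $\Delta(x,s)-\ell(\zeta(x,s))\to0$.

(b) The admissible selections form an order interval in $L^\infty$, which is convex and weak* compact. The set $\mathcal A(\bar x)$ is its image under a weak* continuous affine map. Choosing $\sigma_j=\operatorname{sgn}(w_jd_j)$ for $j\in I$ maximizes $\ell$ and gives $S(v)$. For $j\notin I$ we have $\zeta_j(x,s)\to\operatorname{sgn}h_j(\xi,\bar x)$. Thus (10) and Fatou's lemma give $F^\circ(\bar x;v)\le S(v)$. ∎

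*Remark 1* Suppose that $f$ has the form (4) and $\operatorname{rank}\nabla_xg(\xi,\bar x)=m$ a.e. The chain rule is then exact [2, Theorem 4], that is,

$$\partial_xf(\xi,\bar x)=\{G(\xi,\bar x,\sigma)\mid\sigma\text{ admissible}\}.$$

So $\mathcal A(\bar x)\subseteq\mathbb E[\partial_xf(\xi,\bar x)]$, and every $z$ in the latter set satisfies $\langle z,v\rangle\le S(v)$ for all $v$. Hence $\mathcal A(\bar x)=\mathbb E[\partial_xf(\xi,\bar x)]$. Without the rank condition, $\mathcal A(\bar x)$ depends on the representation and may be larger.

## 3 Smoothing functions for $F$

### 3.1 Smoothing rules

**Definition 3** (*Smoothing rules*) A smoothing rule is a family of convex, continuously differentiable functions $a_\mu:\mathbb R\to\mathbb R$, $0<\mu<1$, for which $\varepsilon_\mu:=\sup_t|a_\mu(t)-|t||$ is finite and tends to $0$ as $\mu\downarrow0$. We write

$$\psi_\mu:=a_\mu',\qquad\tilde f(\xi,x,\mu):=H(\xi,x,a_\mu(h(\xi,x))),\qquad\widetilde F(x,\mu):=\mathbb E[\tilde f(\xi,x,\mu)].$$

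The function $\psi_\mu$ is continuous and nondecreasing, with values in $[-1,1]$. Convexity gives $t\psi_\mu(t)\ge a_\mu(t)-a_\mu(0)$, so

$$1-2\varepsilon_\mu/|t|\le\operatorname{sgn}(t)\psi_\mu(t)\le1\qquad(t\ne0).\tag{11}$$

A rule is *standard* if $a_\mu(t)=\mathbb E|t-\mu Z|$, where $Z$ has a symmetric density and $\omega:=\mathbb E|Z|<\infty$. In that case $\varepsilon_\mu=\omega\mu$ and

$$\psi_\mu(t)=\psi(t/\mu),\qquad\psi(t):=\operatorname{sgn}(t)\,\mathbb P(|Z|\le|t|).$$

Symmetric convolution preserves affine functions. Hence the standard rules applied to (4) reproduce the smoothing of [2, (30)].

For a function $r:(0,1)\to[0,\infty]$, let $\mathcal G_r(\bar x)$ be the set of limits of $\nabla\widetilde F(x_k,\mu_k)$ along sequences with

$$x_k\to\bar x,\qquad\mu_k\to0,\qquad\|x_k-\bar x\|\le r(\mu_k).$$

Thus $\mathcal G_\infty(\bar x)$ is the outer limit in (5). Gradient consistency [6] means $\operatorname{co}\mathcal G_\infty(\bar x)=\partial F(\bar x)$.

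**Lemma 2** (Gradients of the smoothing) *For small $\mu$, the functions $\widetilde F(\cdot,\mu)$ are continuously differentiable on a fixed neighborhood of $\bar x$, with uniformly bounded gradients. As $x\to\bar x$ and $\mu\downarrow0$, we have $\widetilde F(x,\mu)\to F(\bar x)$ and*

$$\nabla\widetilde F(x,\mu)=\mathbb E\big[G(\xi,\bar x,\psi_\mu(h(\xi,x)))\big]+o(1).\tag{12}$$

*Moreover, $\partial F(\bar x)\subseteq\operatorname{co}\mathcal G_\infty(\bar x)$.*

*Proof* When $\varepsilon_\mu\le\delta_0$, condition (8) bounds $|\tilde f|$ and $\|\nabla_x\tilde f\|$ by $\kappa$, so we may differentiate under the expectation. For each $\xi$, the point $(x,a_\mu(h(\xi,x)))$ tends to $(\bar x,|h(\xi,\bar x)|)$. Dominated convergence proves all assertions except the last, which is well known (see [3]).

For completeness, choose $(x_k,s_k)\to(\bar x,0)$ with $\Delta(x_k,s_k)\to F^\circ(\bar x;v)$. Then choose $\mu_k\to0$ so that the same quotient of $\widetilde F(\cdot,\mu_k)$ is within $1/k$ of $\Delta(x_k,s_k)$. The mean value theorem and boundedness give $z\in\mathcal G_\infty(\bar x)$ with $\langle z,v\rangle=F^\circ(\bar x;v)$. Since $\mathcal G_\infty(\bar x)$ is compact and $v$ is arbitrary, the inclusion follows. ∎

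### 3.2 The index of a smoothing rule

For each $\alpha\ne0$, the function $a_\mu(\alpha t)/|\alpha|$ is another smoothing of $|t|$. Its derivative is $\psi_\mu^\alpha(t):=\operatorname{sgn}(\alpha)\psi_\mu(\alpha t)$. The index measures how far these derivatives can disagree.

**Definition 4** (*Index*) The index of a rule with respect to $r$ is

$$\theta_r:=\frac12\sup_{\alpha,\alpha'\ne0}\ \limsup_{\mu\downarrow0}\ \sup_{0\le t\le r(\mu)}\big[\psi_\mu^\alpha(t)-\psi_\mu^{\alpha'}(t)\big]\ \in[0,1].\tag{13}$$

**Proposition 1** (Values of the index) *In* (i)–(iii), *let $a_\mu$ be standard.*

(i) *The rule $a_\mu$ has $\theta_r=0$ if $r(\mu)/\mu\to0$, and $\theta_r=\frac12$ otherwise.*

(ii) *The rule $\frac1K\sum_{i=1}^Ka_{\mu^i}$ has $\theta_\infty=\frac1{2K}$.*

(iii) *The rule $\frac1{\log(1/\mu)}\int_{\mu^2}^{\mu}a_\nu\,\frac{d\nu}\nu$ has $\theta_\infty=0$.*

(iv) *Every rule for which $\psi_\mu$ is $(C_0/\varepsilon_\mu)$-Lipschitz, with $C_0$ independent of $\mu$, has $\theta_\infty\ge\frac12$.*

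*Proof* In (i)–(iii) the derivatives are odd and nondecreasing, so only $\alpha>\alpha'>0$ matters. For $t\ge0$ put

$$\varphi(t):=\psi(\alpha t)-\psi(\alpha't)=\mathbb P(\alpha't<|Z|\le\alpha t).$$

Then $0\le\varphi\le1$, and $\varphi(t)\to0$ as $t\to0$ or $t\to\infty$. For fixed $t>0$, a suitable choice of $\alpha,\alpha'$ makes $\varphi(t)$ arbitrarily close to $1$. This proves (i).

In (ii), the bracket in (13) equals $\frac1K\sum_i\varphi(t/\mu^i)$. At most one of the numbers $t/\mu^i$ lies in $(\mu^{1/2},\mu^{-1/2})$. So the supremum over $t$ tends to $\frac1K\max\varphi$, which proves (ii).

By Tonelli's theorem,

$$\int_0^\infty\varphi(t)\,\frac{dt}t=\log(\alpha/\alpha').\tag{14}$$

In (iii) the bracket is therefore at most $\log(\alpha/\alpha')/\log(1/\mu)$, which tends to $0$.

For (iv), choose the sign of $\alpha'$ so that $\psi_\mu^{\alpha'}(0)\le0$ along a sequence $\mu\to0$. By (11), the bracket at $t=\varepsilon_\mu$ is at least $1-2/|\alpha|-C_0|\alpha'|$ along that sequence. Let $\alpha\to\infty$ and $\alpha'\to0$. ∎

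Standard rules with bounded densities satisfy the hypothesis of (iv), so they have the least index in that class.

## 4 Gradient consistency without regularity

### 4.1 The sharp inclusion

The first step identifies modified sign functions that respect the bound $F^\circ(\bar x;v)$. For $R>1$ and $\tau\ge0$ define

$$\chi_\tau(t):=\frac{\operatorname{sgn}t}{\log R}\int_1^R\mathbf 1\{\tau\le\lambda|t|\}\,\frac{d\lambda}\lambda.$$

This function vanishes for $|t|\le\tau/R$ and equals $\operatorname{sgn}t$ for $|t|\ge\tau$.

**Lemma 3** (Thresholded signs) *Given $\bar x$, $v$ and $\eta>0$, there are $R>1$ and $\delta>0$ such that*

$$\ell\big(\chi_\tau(h(\cdot,x))\big)\le F^\circ(\bar x;v)+\eta\qquad\text{whenever }\|x-\bar x\|\le\delta,\ \ 0\le\tau\le\delta.$$

*Proof* By (10), there is $\delta>0$ with $\ell(\zeta(x,s))\le F^\circ(\bar x;v)+\eta/2$ for $\|x-\bar x\|\le\delta$ and $0<s\le\delta$. Let $0<\tau\le\delta$. Since $\ell$ is affine, the same bound holds for $\ell(\bar\zeta)$, where

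$$\bar\zeta:=\frac1{\log R}\int_{\tau/R}^\tau\zeta(x,s)\,\frac{ds}s.$$

The substitution $s=\tau/\lambda$ shows that $\chi_\tau(t)$ is the same average of $\operatorname{sgn}(t)\mathbf 1\{s\le|t|\}$. For $t,d\ne0$, comparing both terms with $\mathbf 1\{s\le|t|/|d|\}$ gives

$$\int_0^\infty\Big|\min\Big\{1,\frac{|t|}{s|d|}\Big\}-\mathbf 1\{s\le|t|\}\Big|\,\frac{ds}s\le1+\big|\log|d|\big|.$$

Apply this to (9) with $t=h_j(\xi,x)$ and $d=d_j$. If $t=0$, both $\bar\zeta_j$ and $\chi_\tau(t)$ vanish. We obtain

$$\big|\ell(\bar\zeta)-\ell(\chi_\tau(h(\cdot,x)))\big|\le\mathbb E\sum_{j:\,d_j\ne0}|w_jd_j|\min\Big\{1,\frac{1+|\log|d_j||}{\log R}\Big\}.$$

The right side is independent of $x$ and $\tau$. By dominated convergence it is at most $\eta/2$ for large $R$. The case $\tau=0$ follows by letting $\tau\downarrow0$ with $x$ fixed. ∎

The next example, a stochastic variant of the one in [12], turns out to be the worst case.

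*Example 1* Fix $\alpha,\alpha'\ne0$ and let $\xi$ be uniform on $[-1,1]$. In (4) take $n=m=1$ and $p_1=|\cdot|$. Let $(c,g)=(1,\alpha x)$ for $\xi>0$ and $(c,g)=(-1,\alpha'x)$ for $\xi\le0$. Let $q$ be a $C^\infty$ function with

$$q(y)=\frac{y-1}{|\alpha|}\quad(y\ge\tfrac12),\qquad q(y)=-\frac{y+1}{|\alpha'|}\quad(y\le-\tfrac12).$$

The rank condition and the uniform bounds of [2] hold. Near $0$ we have $f(\xi,x)=\pm|x|$, so $F\equiv0$ there and $\mathcal A(0)=[-1,1]$. For any rule and all small $x$ and $\mu$,

$$\nabla\widetilde F(x,\mu)=\tfrac12\big[\psi_\mu^\alpha(x)-\psi_\mu^{\alpha'}(x)\big].$$

**Theorem 1** (Sharp gradient consistency bound) *Fix a smoothing rule and a function $r:(0,1)\to[0,\infty]$.*

(a) *For every CM integrand and every $\bar x\in U$,*

$$\operatorname{co}\mathcal G_r(\bar x)\subseteq(1-\theta_r)\,\partial F(\bar x)+\theta_r\,\mathcal A(\bar x).\tag{15}$$

(b) *If $\theta_r$ is replaced by any $\theta'\in[0,\theta_r)$, then* (15) *fails for an integrand of Example 1.*

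*Proof* (a) Write $\theta=\theta_r$. Let $z=\lim\nabla\widetilde F(x_k,\mu_k)$, where $x_k\to\bar x$, $\mu_k\to0$ and $r_k:=\|x_k-\bar x\|\le r(\mu_k)$. Fix $v$ and $\eta>0$, and take $R$ and $\delta$ from Lemma 3. We split $\psi_k:=\psi_{\mu_k}$ into a mixture of the functions $\chi_\tau$ with total mass $1-\theta$ and a remainder of asymptotic size at most $\theta$.

*Step 1: the splitting.* For $t\ge0$ let $\overline\psi_k(t)$ and $\underline\psi_k(t)$ be the larger and the smaller of $\psi_k(t)$ and $-\psi_k(-t)$. Both functions are continuous and nondecreasing, and

$$\overline\psi_k(0)=-\underline\psi_k(0)=|\psi_k(0)|.$$

For any $B>0$, taking $\alpha=\pm RB$ and $\alpha'=\pm B$ in (13) gives

$$\limsup_k\ \sup_{0\le t\le Br_k}\big[\overline\psi_k(Rt)-\underline\psi_k(t)\big]\le2\theta.\tag{16}$$

At $t=0$ this yields $\limsup_k|\psi_k(0)|\le\theta$.

Put $P_k(t):=(\overline\psi_k(t)-\theta)_+$, and let $\pi_k$ be the measure on $[0,\infty)$ with $\pi_k([0,t])=P_k(t)$. By (11), its total mass is $1-\theta$, and

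$$P_k(t)\to1-\theta\qquad\text{for every }t>0.\tag{17}$$

Define

$$\hat\psi_k(t):=\int\chi_\tau(t)\,\pi_k(d\tau)=\frac{\operatorname{sgn}t}{\log R}\int_1^RP_k(\lambda|t|)\,\frac{d\lambda}\lambda,\qquad e_k:=\psi_k-\hat\psi_k.$$

*Step 2: the remainder.* For $t\ne0$, the number $\operatorname{sgn}(t)\hat\psi_k(t)$ lies between $P_k(|t|)$ and $P_k(R|t|)$. Therefore

$$\operatorname{sgn}(t)e_k(t)\le\overline\psi_k(|t|)-P_k(|t|)\le\theta$$

and

$$\operatorname{sgn}(t)e_k(t)\ge\underline\psi_k(|t|)-P_k(R|t|)\ge\min\big\{-|\psi_k(0)|,\ \theta+\underline\psi_k(|t|)-\overline\psi_k(R|t|)\big\}.$$

Also $e_k(0)=\psi_k(0)$. Together with (16), these relations give

$$\limsup_k\ \sup_{|t|\le Br_k}|e_k(t)|\le\theta\qquad\text{for every }B>0.\tag{18}$$

Now fix $\xi$. If $j\in I$, then $|h_j(\xi,x_k)|\le Br_k$ for some $B=B(\xi)$ and all large $k$. So (18) gives $\limsup_k|e_k(h_j(\xi,x_k))|\le\theta$. If $j\notin I$, then $h_j(\xi,x_k)$ has a nonzero limit, and (11) and (17) give

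$$e_k(h_j(\xi,x_k))\to\theta\operatorname{sgn}h_j(\xi,\bar x).$$

*Step 3: the limit.* Since $\pi_k$ has mass $1-\theta$, Fubini's theorem yields

$$\ell\big(\psi_k(h(\cdot,x_k))\big)=\int\ell\big(\chi_\tau(h(\cdot,x_k))\big)\,\pi_k(d\tau)+\mathbb E\Big[\theta\langle b,v\rangle+\sum_jw_jd_j\,e_k(h_j(\xi,x_k))\Big].$$

The left side tends to $\langle z,v\rangle$ by (12). By (17), $\pi_k((\delta,\infty))\to0$. Lemma 3 and the boundedness of $\ell$ then show that the upper limit of the first term on the right is at most $(1-\theta)(F^\circ(\bar x;v)+\eta)$.

The integrand of the second term is bounded by $2\kappa\|v\|$. By Step 2 and Fatou's lemma, the upper limit of that term is at most $\theta S(v)$. Letting $\eta\downarrow0$, we obtain

$$\langle z,v\rangle\le(1-\theta)F^\circ(\bar x;v)+\theta S(v)\qquad\text{for all }v.$$

The right side is the support function of the compact convex set on the right of (15). This proves (a).

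(b) By (13), there are $\alpha,\alpha'$ and sequences $\mu_k\to0$ and $0\le t_k\le r(\mu_k)$ such that

$$\tfrac12\big[\psi_{\mu_k}^\alpha(t_k)-\psi_{\mu_k}^{\alpha'}(t_k)\big]\to z>\theta'.$$

We must have $t_k\to0$. Otherwise (11) would make both terms tend to $1$ along a subsequence, forcing $z=0$. In Example 1 it follows that $z\in\mathcal G_r(0)$, whereas $(1-\theta')\partial F(0)+\theta'\mathcal A(0)=[-\theta',\theta']$. ∎

**Corollary 1** (Gradient consistency)

(i) *Every standard rule satisfies* (5) *for every CM integrand, and the weight of $\mathcal A$ cannot be reduced for any such rule.*

(ii) *For a standard rule, $\mathcal G_r(\bar x)\subseteq\partial F(\bar x)$ holds for all CM integrands and all $\bar x$ if and only if $r(\mu)=o(\mu)$. In that case $\mathcal G_r(\bar x)=\{u(\bar x)\}$.*

(iii) *A smoothing rule is gradient consistent at every point for every CM integrand if and only if $\theta_\infty=0$.*

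*Proof* Combine Theorem 1, Lemma 2 and Proposition 1(i). For the last claim in (ii), the condition $\|x_k-\bar x\|=o(\mu_k)$ implies $\psi(h(\xi,x_k)/\mu_k)\to\operatorname{sgn}h(\xi,\bar x)$ for every $\xi$. Now use (12) and dominated convergence. ∎

Under the hypotheses of [2, Theorem 7], equality holds in (3) [2, Corollary 1]. Remark 1 then gives $\mathcal A(\bar x)=\partial F(\bar x)$, so (i) contains the sub-consistency inclusion of that theorem. Part (ii) contains the limit statements of [2, Theorem 8 and Corollary 2] and gives the exact range of approach rates for which they hold.

**Corollary 2** (Limits of stationary points) *Let $x_k\in X$, $x_k\to\bar x$ and $\mu_k\to0$. If the distance from $-\nabla\widetilde F(x_k,\mu_k)$ to $\mathcal N_X(x_k)$ tends to $0$, then*

$$0\in(1-\theta_\infty)\partial F(\bar x)+\theta_\infty\mathcal A(\bar x)+\mathcal N_X(\bar x).$$

*Proof* The gradients are bounded and $\mathcal N_X$ has closed graph. Pass to a convergent subsequence and apply (15). ∎

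By Proposition 1, averaging over $K$ separated widths leaves the weight $1/(2K)$ on $\mathcal A$. The rule in Proposition 1(iii) yields the Clarke condition (2).

### 4.2 Exactness for individual integrands

Theorem 1(b) is a worst-case statement. More is true when $h(\xi,\cdot)$ is affine, as in censored regression and stochastic linear complementarity problems.

A *scaling* is a measurable map $\lambda:\Xi\to(0,\infty)^N$ with finitely many values. With componentwise operations, $H(\xi,x,|\lambda h|/\lambda)$ is another representation of $f$ satisfying Definition 1. It has the same $G$ and $\mathcal A$. Denote its smoothing by $\widetilde F^\lambda$ and its limit set by $\mathcal G^\lambda_\infty$.

**Theorem 2** (Exactness for affine inner maps) *Let $f$ be a CM integrand with $h(\xi,\cdot)$ affine for every $\xi$, and use a standard rule. Then*

$$\operatorname{cl}\operatorname{co}\bigcup_\lambda\mathcal G_\infty^\lambda(\bar x)=\tfrac12\partial F(\bar x)+\tfrac12\mathcal A(\bar x).$$

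*In particular, gradient consistency holds at $\bar x$ for all scalings if and only if $\partial F(\bar x)=\mathcal A(\bar x)$.*

*Proof* Theorem 1 gives "$\subseteq$". For the converse, fix $v$ and $\eta>0$. By (10), choose $(x_k,s_k)\to(\bar x,0)$ with $\ell(\zeta(x_k,s_k))\to F^\circ(\bar x;v)$. Since $h$ is affine, $\ell(\zeta(x_k,s_k))$ is the mean of $\ell(\operatorname{sgn}h(\cdot,x_k+tv))$ over $|t|\le s_k$.

If $d_j\ne0$, then $h_j(\xi,x_k+tv)$ vanishes for at most one $t$. By Fubini's theorem we can therefore choose $|t_k|\le s_k$ with two properties. The value at $t_k$ is at least the mean, and almost surely $h_j(\xi,x_k+t_kv)\ne0$ whenever $d_j\ne0$.

For $j\notin I$, the signs at $x_k+t_kv$ converge to those at $\bar x$. Take $k$ large, and put $y:=x_k+t_kv-\bar x$ and $\sigma_j:=\operatorname{sgn}\langle\nabla_xh_j,y\rangle$ for $j\in I$. Then $|\sigma_jd_j|=|d_j|$ almost surely for $j\in I$, and

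$$\langle u(\bar x),v\rangle+\mathbb E\sum_{j\in I}\sigma_jw_jd_j\ge F^\circ(\bar x;v)-\eta.$$

For $M>1$, let $\lambda_j=M$ if $j\in I$ and $\sigma_jw_jd_j>0$, and let $\lambda_j=1/M$ otherwise. By (12), $\nabla\widetilde F^\lambda(\bar x+\mu y,\mu)$ converges as $\mu\downarrow0$ to a vector $z_M\in\mathcal G^\lambda_\infty(\bar x)$ with

$$\langle z_M,v\rangle=\langle u(\bar x),v\rangle+\mathbb E\sum_{j\in I}\psi\big(\lambda_j\langle\nabla_xh_j,y\rangle\big)w_jd_j.$$

Dominated convergence and the identity $t_+=\frac12(t+|t|)$ give

$$\lim_{M\to\infty}\langle z_M,v\rangle=\langle u(\bar x),v\rangle+\mathbb E\sum_{j\in I}(\sigma_jw_jd_j)_+\ge\tfrac12\big(F^\circ(\bar x;v)-\eta\big)+\tfrac12S(v).$$

So the two sets have the same support function. The last assertion follows from Lemma 2, since $\frac12F^\circ(\bar x;\cdot)+\frac12S=F^\circ(\bar x;\cdot)$ holds exactly when $S=F^\circ(\bar x;\cdot)$. ∎

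### 4.3 Uniform subgradient approximation

By Corollary 1(ii), a standard rule satisfies $\nabla\widetilde F(x,\mu)\to u(x)\in\partial F(x)$ at each $x$. Example 1 shows that this convergence is not uniform. There is nevertheless a uniform bound on how many scales $\mu$ can be bad at a given point.

Assume that $U$ is convex and that, for all $\xi$ and $j$, the following bounds hold on the domains of $h$ and $H$:

$$\|\nabla_xh_j\|\le\gamma,\qquad\sum_i|\partial_{y_i}H|\le W,\qquad\nabla_xh_j\text{ and }\nabla_{(x,y)}H\text{ are }\Lambda\text{-Lipschitz}.\tag{19}$$

Here $\gamma>0$. For (4), such bounds hold when $\nabla q$ and the Jacobians of $c$ and $g$ are bounded and Lipschitz uniformly in $\xi$, as in [2, (36) and (37)]. No rank condition is needed. With $\partial_sF$ denoting the Goldstein subdifferential (see the Appendix), put

$$D(x,\mu):=\operatorname{dist}\big(\nabla\widetilde F(x,\mu)\mid\partial_{\mu/\gamma}F(x)\big).$$

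**Theorem 3** (Few bad smoothing parameters) *Let $f$ be a CM integrand satisfying* (19). *Use a standard rule with $\mathbb E|\log|Z||<\infty$, which holds if the density is bounded. There is a constant $C_1$, depending only on $\gamma,W,\Lambda,N,\omega$, such that*

$$\int_0^\nu D(x,\mu)\,\frac{d\mu}\mu\le\gamma W\big(1+\mathbb E|\log|Z||\big)+C_1\nu\tag{20}$$

*whenever $0<\nu<1$ and the closed ball of radius $\nu/\gamma$ about $x$ lies in $U$.*

*In particular, $\inf_{\nu^2\le\mu\le\nu}D(x,\mu)=O(1/\log(1/\nu))$, uniformly in such $x$, in $\rho$, and in integrands with given constants. For no standard rule can this order be improved.*

*Proof* Use the notation of Sect. 2.2 with $\bar x=x$, $\|v\|=1$ and $s=\mu/\gamma$, and write $h=h(\xi,x)$. Since $\|a_\mu(h)-|h|\|\le\sqrt N\omega\mu$, condition (19) gives

$$\big|\langle\nabla\widetilde F(x,\mu),v\rangle-\ell(\psi(h/\mu))\big|\le\Lambda\sqrt N\omega\,(1+\sqrt N\gamma)\,\mu.$$

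Taylor's formula for $H$ and the $h_j$, applied as in Lemma 1, gives

$$\big|\Delta(x,s)-\ell(\zeta(x,s))\big|\le\tfrac12\Lambda(1+N\gamma^2+W)\,s.$$

Let $C_1\mu$ be the sum of these two bounds.

Put $t=|h_j|/\mu$ and $\alpha=|d_j|/\gamma\le1$. By (9),

$$|d_j|\,\big|\psi(h_j/\mu)-\zeta_j(x,s)\big|=\gamma\,\big|\alpha\psi(t)-\min\{\alpha,t\}\big|\le\gamma\Phi(t),$$

where $\Phi(t):=t+\psi(t)$ for $t\le1$ and $\Phi(t):=1-\psi(t)$ for $t>1$. Lebourg's mean value theorem gives $\Delta(x,s)\le\max_{z\in\partial_sF(x)}\langle z,v\rangle$. None of the error bounds depends on $v$, so

$$D(x,\mu)\le\gamma\,\mathbb E\sum_j|w_j|\,\Phi(|h_j|/\mu)+C_1\mu.\tag{21}$$

Now $\Phi(0)=0$ and

$$\int_0^\infty\Phi(t)\frac{dt}t=1+\int_0^1\mathbb P(|Z|\le t)\frac{dt}t+\int_1^\infty\mathbb P(|Z|>t)\frac{dt}t=1+\mathbb E|\log|Z||.$$

The function $D(x,\cdot)$ is measurable, because $\nabla\widetilde F(x,\cdot)$ is continuous and $\partial_sF(x)$ increases with $s$. Integrating (21) and using Tonelli's theorem proves (20). The interval $[\nu^2,\nu]$ has $d\mu/\mu$-measure $\log(1/\nu)$, which gives the stated order.

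For the lower bound, let $\xi=(\xi_0,T)$, where $\xi_0$ is a fair sign and $T$ is independent of it, with density $1/(3t\log(1/\nu))$ on $[\nu^3,1]$. Take

$$(h,H)=(2(x+T),\ y/2)\ \text{ if }\xi_0=1,\qquad(h,H)=(x+T,\ -y)\ \text{ if }\xi_0=-1.$$

Then $F\equiv0$, and (19) holds with $\gamma=2$, $W=1$ and $\Lambda=0$. For all $\mu\in[\nu^2,\nu]$,

$$D(0,\mu)=\tfrac12\mathbb E\big[\psi(2T/\mu)-\psi(T/\mu)\big]\ge\frac1{6\log(1/\nu)}\int_\nu^{1/\nu}\big[\psi(2t)-\psi(t)\big]\frac{dt}t.$$

By (14), the last integral tends to $\log2$ as $\nu\downarrow0$. ∎

*Remark 2* By (20), the parameters $\mu\le\nu$ with $D(x,\mu)>\epsilon$ form a set of logarithmic measure $O(1/\epsilon)$. The right side of (21) involves only data at the current point $x$, so it can be used in a stopping test without knowing the limit of the iterates.

### 4.4 Nested CM integrands

Finally, we allow $L$ layers of absolute values:

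$$t^l=h^l(\xi,x,y^1,\dots,y^{l-1}),\quad y^l=|t^l|\quad(1\le l\le L),\qquad f=H(\xi,x,y^1,\dots,y^L).\tag{22}$$

Assume that $H$ and the vector-valued maps $h^l$ are measurable in $\xi$ and continuously differentiable in the other variables. Assume also that their Jacobians are bounded in norm by $\kappa(\xi)$, that $\mathbb E[\kappa^{L+1}]<\infty$, and that $f(\cdot,x)$ is integrable for each $x$.

Let $G(\xi,x,\sigma)$ be the gradient given by the chain rule when $\operatorname{diag}(\sigma^l)$ stands for the Jacobian of $t^l\mapsto|t^l|$. The entries of $\sigma$ lie in $[-1,1]$. Then $G$ is continuous in $(x,\sigma)$, affine in each block $\sigma^l$ separately, and bounded by $(1+\kappa)^{L+1}$. Call $\sigma$ admissible if $\sigma_j^l=\operatorname{sgn}t_j^l$ whenever $t_j^l\ne0$. Let $\mathcal A(\bar x)$ be the compact convex set with support function

$$S(v):=\mathbb E\max\{\langle G(\xi,\bar x,\sigma),v\rangle\mid\sigma\text{ admissible at }(\xi,\bar x)\}.$$

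For $L=1$ this agrees with Definition 2.

**Theorem 4** (Nested integrands) *Under these assumptions, smooth layer $l$ of* (22) *by a standard rule of width $\mu^{L+1-l}$. Then*

$$\operatorname{co}\mathcal G_\infty(\bar x)\subseteq2^{-L}\partial F(\bar x)+(1-2^{-L})\,\mathcal A(\bar x),$$

*and the weight of $\mathcal A$ cannot be reduced for this smoothing.*

*Proof* For each $\xi$, all the $y^l$ are differentiable at almost every $x$. At such points $\nabla_xf=G(\xi,x,\operatorname{sgn}t(\xi,x))$, since $y^l_j$ has zero gradient wherever it vanishes. By Fubini's theorem, the expectation of this jointly measurable function is the weak gradient of $F$. Hence

$$\nabla F(x)=\mathbb E[G(\xi,x,\operatorname{sgn}t(\xi,x))]\quad\text{for a.e. }x.\tag{23}$$

Let $\nabla\widetilde F(x_k,\mu_k)\to z$ with $(x_k,\mu_k)\to(\bar x,0)$. Choose $x_k'$ satisfying (23) with $\|x_k'-x_k\|=o(\mu_k^L)$. Fix $\xi$, and compare the smoothed recursion at $x_k$ with the exact one at $x_k'$. By induction on $l$, the inputs of layer $l$ differ by $o(\mu_k^{L+1-l})$ and its outputs by $O(\mu_k^{L+1-l})$. Since $\psi$ is uniformly continuous, dominated convergence gives

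$$\nabla\widetilde F(x_k,\mu_k)=\mathbb E[G(\xi,\bar x,\sigma_k)]+o(1),\qquad\sigma_k^l:=\psi\big(t^l(\xi,x_k')/\mu_k^{L+1-l}\big).$$

Write $\sigma_k^l=\frac12\operatorname{sgn}t^l(\xi,x_k')+\frac12e_k^l$. The entries of $e_k^l$ lie in $[-1,1]$. Expanding block by block expresses $G(\xi,\bar x,\sigma_k)$ as an average of $2^L$ terms.

The term that uses only signs has expectation $\nabla F(x_k')+o(1)$, and $\limsup_k\langle\nabla F(x_k'),v\rangle\le F^\circ(\bar x;v)$. In each other term, every cluster point of the slope vector is admissible at $(\xi,\bar x)$. By Fatou's lemma, its expectation paired with $v$ has upper limit at most $S(v)$. Thus

$$\langle z,v\rangle\le2^{-L}F^\circ(\bar x;v)+(1-2^{-L})S(v),$$

which proves the inclusion.

For sharpness, let $\xi$ be a fair sign and $\alpha>0$. Put $t^1=\alpha^\xi x$ and $t^{l+1}=\frac12(t^l+y^l)$ for $1\le l\le L$. Let $f=t^2/\alpha$ if $\xi=1$, and $f=-\alpha t^{L+1}$ if $\xi=-1$, where superscripts on $t$ index layers. Then $f=\xi x_+$, $F\equiv0$ and $\mathcal A(0)=[-\frac12,\frac12]$.

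At $x=\mu^L$, the first smoothed slope is $\psi(\alpha^\xi)$ and all later slopes tend to $0$. So $\mathcal G_\infty(0)$ contains

$$\tfrac12\Big[\tfrac12(1+\psi(\alpha))-2^{-L}(1+\psi(1/\alpha))\Big].$$

This number tends to $\frac12(1-2^{-L})$ as $\alpha\to\infty$. ∎

## 5 Conclusion

For CM integrands, the worst-case failure of gradient consistency of a convex smoothing rule is measured exactly by the scalar index (13). Convolution with a fixed symmetric density closes at least half of the gap between the expected chain rule set and the Clarke subdifferential, and in general no more. The gap closes completely for all CM integrands precisely when the index vanishes. These statements need no regularity or rank condition. The rank condition enters only to identify $\mathcal A$ with the Aumann integral in (3).

We proved exactness for individual integrands only for affine inner maps. For nested integrands we treated one choice of widths, and we have not determined the best weight over all smoothings of (22).

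## 6 Appendix: Background

Let $F$ be locally Lipschitz on $U$. Its Clarke directional derivative is

$$F^\circ(\bar x;v):=\limsup_{x\to\bar x,\ t\downarrow0}\frac{F(x+tv)-F(x)}t.$$

It is the support function of the nonempty compact convex set $\partial F(\bar x)$. The map $\partial F$ is locally bounded, has closed graph, and contains the gradient at points of differentiability [7, Sects. 2.1 and 2.2].

Lebourg's mean value theorem [7, Theorem 2.3.7] states that if $[x,y]\subseteq U$, then $F(y)-F(x)=\langle z,y-x\rangle$ for some $x'\in[x,y]$ and $z\in\partial F(x')$.

If the closed ball of radius $s$ about $x$ lies in $U$, the Goldstein subdifferential [9] is the compact convex set

$$\partial_sF(x):=\operatorname{co}\bigcup_{\|y-x\|\le s}\partial F(y).$$

Support functions of nonempty compact convex sets are additive under Minkowski sums and characterize inclusion. For such a set $Q$,

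$$\operatorname{dist}(z\mid Q)=\max_{\|v\|=1}\Big(\langle z,v\rangle-\max_{y\in Q}\langle y,v\rangle\Big)_+.$$
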